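\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}

\title{Square-Root Rejection Sampling for Boltzmann Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wiebe, Kapoor, Granade and Svore train Boltzmann machines by rejection sampling from a product approximation to the Gibbs distribution. If $K$ is the normalized rejection threshold, each sample takes $\Theta(K)$ proposals, while their quantum counterpart takes $O(\sqrt K)$ steps. We give a classical algorithm that produces exactly the same output distribution for any deep Boltzmann machine, using $O(\sqrt K)$ expected passes over the edges. It needs no additional input. The cost of training therefore falls quadratically in the threshold and matches the quantum bound. For Boltzmann machines on arbitrary graphs with $n$ units, we sample the same distribution in $n^{O(1)}K^{0.791}$ expected operations by fast matrix multiplication. Both results beat the linear dependence on $K$ that is optimal for methods that select one of their proposals. The square root is optimal for the queries that we use, and improving the matrix multiplication bound would improve the Ne\v{s}et\v{r}il--Poljak exponent for finding cliques.
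\end{abstract}

\section{Introduction}

Gradient training of a Boltzmann machine requires samples from its Gibbs distribution. In 2014, Wiebe, Kapoor and Svore showed how a quantum computer can obtain them by refining a mean-field approximation~\cite{WKS}. Wiebe, Kapoor, Granade and Svore then gave a classical version, instrumental rejection sampling (IRS)~\cite{WGKS}. Their main theorem shows that clipping the acceptance probability at a threshold $\kappa_A$ has little effect on the output when little probability lies above that threshold. The price of being classical is that training costs a factor of $\kappa_A$, where amplitude amplification pays only $\sqrt{\kappa_A}$.

Approximate rejection sampling is now well understood. Block and Polyanskiy gave nearly matching upper and lower bounds under $f$-divergence constraints~\cite{BP}, and Block and Shetty treated unnormalized weights~\cite{BS}. The uniform race of Shin, Pang and Jun attains the guarantee of the best threshold without being given a threshold~\cite{SPJ}. For bounded weights it is exactly minimax optimal, as is independent Metropolis--Hastings~\cite{SPJ,KYR}. All of these methods return one of a sequence of independent proposals, and no such method can avoid a cost linear in the threshold.

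We show that a Boltzmann machine with a product proposal, which is the setting of IRS training, always admits a sublinear dependence on the threshold. Our first method, \emph{two-sided rejection sampling} (TRS), applies to every deep Boltzmann machine (DBM) and obtains the full quadratic saving. Our second method applies to every interaction graph. Neither places a restriction on the weights, and both reproduce the output distribution of IRS exactly. Every accuracy guarantee for IRS therefore holds for them as well. Table~\ref{tab:cost} compares the costs.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|}
\hline
 & Deep Boltzmann machine & Full Boltzmann machine\\
\hline
IRS~\cite{WGKS} & $O(K\cE)$ & $O(K\cE)$\\
\hline
Quantum~\cite{WKS} & $O(\sqrt K\,\cE)$ & $O(\sqrt K\,\cE)$\\
\hline
This paper (classical) & $O(\sqrt K\,\cE)$ & $n^{O(1)}K^{0.791}$\\
\hline
\end{tabular}
\caption{Expected cost of one sample from the IRS distribution for a connected machine with $n$ units and $\cE$ edges. Here $K=\kappa_AZ_Q/Z$, which is at most $\kappa_A$ when $Z_Q$ is the mean-field estimate of the partition function $Z$.\label{tab:cost}}
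\end{table}

Several ingredients come from earlier work. Summing out alternate layers of a DBM is standard~\cite{SH}. The division into light and heavy states comes from Eden and Rosenbaum's algorithm for sampling an edge of a graph~\cite{ER}, and heavy vertices are drawn independently and tested for adjacency in~\cite{ELRR}. The result closest to TRS is that of Eden, Narayanan and T\v{e}tek~\cite{ENT}, who sample an edge exactly with a Bernoulli factory, given a constant-factor estimate of the number of edges. TRS handles arbitrary clipped weights and needs no corresponding estimate. It instead uses a Bernoulli race~\cite{DHKN} to make each trial exact for every choice of its tuning parameter.

Our second method builds on the reduction of pairwise problems to matrix multiplication by Ne\v{s}et\v{r}il and Poljak~\cite{NP} and Williams~\cite{Wil}. That reduction has been combined with subsampling to count cliques of fixed size~\cite{Tet,CEV}. We also use product-form estimators~\cite{KCJ}, which underlie ensemble rejection sampling~\cite{DDR}, and the idea from randomness extraction of cutting a string at points that depend on the string~\cite{NT}. To our knowledge, neither of the two classical bounds in the last row of Table~\ref{tab:cost} was previously known.

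\section{Two-Sided Rejection Sampling}

Let $P\ge0$ be a weight function on a finite set, with $Z=\sum_xP(x)>0$ and $\pi=P/Z$. Let $Q$ be a distribution with full support. IRS depends on its threshold $\kappa_A$ and its estimate $Z_Q$ of $Z$ only through $\Lambda=\kappa_AZ_Q$. It draws $x\sim Q$ and accepts with probability $\min\{1,P(x)/(\Lambda Q(x))\}$. Define
\begin{equation}
K=\frac{\Lambda}{Z},\qquad
\mu(x)=\min\Big\{\frac{P(x)}{\Lambda},Q(x)\Big\},\qquad
\Delta(M)=\sum_x\big(\pi(x)-MQ(x)\big)_+ .
\end{equation}
The acceptance probability and output distribution of IRS are then
\begin{equation}
|\mu|:=\sum_x\mu(x)=\frac{1-\Delta(K)}{K},\qquad \tilde P=\frac{\mu}{|\mu|}.
\end{equation}

Theorem 1 of~\cite{WGKS} assumes $\Delta(K)\le\epsilon$. It concludes that $\tilde P$ has fidelity at least $1-\epsilon$ with $\pi$ and takes at most $K/(1-\epsilon)$ expected proposals. The accuracy can be seen from $\pi\ge(1-\epsilon)\tilde P$, which gives
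\begin{equation}\label{eq:accuracy}
\|\tilde P-\pi\|_{\rm TV}\le\epsilon,\qquad \sum_x\sqrt{\tilde P(x)\pi(x)}\ge\sqrt{1-\epsilon}.
\end{equation}
We work with $\epsilon\le1/2$, so that $|\mu|\ge1/(2K)$ and $K\ge1/2$.

Any rule that returns one of $M$ independent draws from $Q$ has output law at most $MQ$ pointwise. Its total variation error is therefore at least $\Delta(M)$, on every instance. To do better we must assemble configurations that were never proposed whole.

Suppose that $x=(a,b)\in\cA\times\cB$ and $Q(a,b)=Q_\cA(a)Q_\cB(b)$. Write $P(a)=\sum_bP(a,b)$ and $P(b)=\sum_aP(a,b)$. A \emph{query} is one of the following: a draw from $Q_\cA$ or $Q_\cB$; an evaluation of $Q_\cA(a)$, $Q_\cB(b)$, $P(a,b)$, $P(a)$ or $P(b)$; or a draw from $\pi$ conditioned on a given $a$ or $b$ of positive weight. As in~\cite{WGKS}, arithmetic operations, including exponentiation, have unit cost. So does flipping a coin whose bias has been computed.

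\begin{theorem}\label{thm:two}
Let $Q=Q_\cA Q_\cB$ and suppose that $\Delta(K)\le1/2$. There is a classical algorithm that, given $\Lambda$ but neither $Z$ nor $K$, returns a sample distributed exactly as $\tilde P$ using
\[
O(\sqrt K)=O\big(\sqrt{\kappa_AZ_Q/Z}\big)
\]
queries and arithmetic operations in expectation. The implied constant is absolute.
\end{theorem}

Call the elements of the disjoint union $\cA\sqcup\cB$ \emph{halves}. Let $q$ be the distribution on halves given by $q(a)=Q_\cA(a)/2$ and $q(b)=Q_\cB(b)/2$, and put
\[
D(u)=\frac{P(u)}{2\Lambda q(u)},\qquad\text{so that}\qquad \sum_uq(u)D(u)=\frac1K .
\]
For $\theta\in(0,1]$, a half $u$ is \emph{light} if $D(u)\le\theta$ and \emph{heavy} otherwise. The $q$-probability $U$ of the heavy halves is unknown, but Markov's inequality gives
\begin{equation}\label{eq:U}
U\le\frac{1}{K\theta}.
\end{equation}
Let $l(x)\in\{0,1,2\}$ be the number of light halves of $x$. Algorithm~\ref{alg:trial} reaches a configuration with a light half by completing that half. It reaches the other configurations by pairing two heavy halves. A final race weights these two routes correctly without computing $U$.

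\begin{algorithm}[t]
\caption{One trial of TRS with parameter $\theta$.\label{alg:trial}}
\begin{enumerate}
\item Choose one of two branches with a fair coin.
\begin{itemize}
\item \emph{Light branch.} Draw $u\sim q$. If $u$ is light, then with probability $D(u)/\theta$ draw $x$ from $\pi$ conditioned on $u$. Make this $x$ the candidate with probability $\Lambda\mu(x)/(l(x)P(x))$.
\item \emph{Heavy branch.} Draw $u\sim q$. If $u$ is heavy, draw from $q$ until a heavy half $u'$ appears. If $u$ and $u'$ lie on opposite sides, make the configuration $x$ that they form the candidate with probability $\mu(x)/Q(x)$.
\end{itemize}
If there is no candidate, fail.
\item \emph{Race.} Repeat the following round until a winner is declared. Flip a fair coin. On heads, declare ``light'' with probability $\theta$. On tails, draw a fresh half from $q$ and declare ``heavy'' if it is heavy.
\item Return the candidate if the winner is the branch chosen in step 1. Otherwise fail.
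\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:trial}
For every $\Lambda>0$ and $\theta\in(0,1]$, Algorithm~\ref{alg:trial} returns each $x$ with probability
\[
\frac{\mu(x)}{4(\theta+U)}.
\]
If $s=|\mu|/(4(\theta+U))$ denotes its success probability, then its expected cost is $O(1+s/\theta)$.
\end{lemma}

\begin{proof}
The light branch produces only configurations with $l(x)\ge1$. Within that branch, such an $x$ becomes the candidate with probability
\[
\sum_{u\text{ a light half of }x}q(u)\,\frac{D(u)}{\theta}\,\frac{P(x)}{P(u)}\,\frac{\Lambda\mu(x)}{l(x)P(x)}=\frac{\mu(x)}{2\theta}.
\]
(The probability is zero when $P(x)=0$.) The heavy branch produces only configurations with $l(x)=0$, and these exist only if $U>0$. Within that branch, such an $x=(a,b)$ becomes the candidate with probability
\[
\frac{2q(a)q(b)}{U}\,\frac{\mu(x)}{Q(x)}=\frac{\mu(x)}{2U}.
\]
The race declares ``light'' with probability $\theta/(\theta+U)$ and ``heavy'' with probability $U/(\theta+U)$. Each branch has probability $1/2$, so the first claim follows in both cases.

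The loop in the heavy branch is entered with probability at most $U$ and then takes $1/U$ expected draws. Step 1 thus costs $O(1)$ in expectation. A candidate exists with probability at most $|\mu|/(4\theta)+U/2$, and a race takes $2/(\theta+U)$ expected rounds. The product of these two quantities is at most $2s/\theta+1$.
\end{proof}

A successful trial has law $\tilde P$ whatever the value of $\theta$. With $\theta\approx K^{-1/2}$, equation~\eqref{eq:U} shows that $O(\sqrt K)$ trials suffice. Since $K$ is unknown, TRS decreases $\theta$ from one trial to the next. The proof of Theorem~\ref{thm:two} is completed in the appendix.

Recent samplers such as the uniform race are given a budget in place of $\Lambda$. The saving persists in that setting, as we also prove in the appendix.

\begin{corollary}\label{cor:free}
Let $Q=Q_\cA Q_\cB$. Given only $M\ge1$ with $\Delta(M)\le1/2$ and $\delta\in(0,1/2]$, one can sample within total variation distance $\Delta(M)+\delta$ of $\pi$ at expected cost $O(\sqrt M\log(1/\delta))$. In particular, given $C\ge\sum_x\pi(x)^2/Q(x)$, error $\epsilon\le1/2$ costs
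\[
O\big(\sqrt{C/\epsilon}\,\log(1/\epsilon)\big).
\]
\end{corollary}

Thus about $\sqrt M$ queries achieve, up to $\delta$, the best error that any selection rule could achieve with $M$ proposals on the same instance. The uniform race has the bound $O(C/\epsilon)$~\cite[Corollary 1]{SPJ}. In the notation of~\cite{WGKS}, one may take $C=1+2D_2(\pi\|Q)$, so the cost now grows as the square root of the $\alpha=2$ divergence.

\section{Faster training of Boltzmann machines}

A Boltzmann machine on $n$ units, visible and hidden together, assigns to $x\in\{0,1\}^n$ the weight
\begin{equation}\label{eq:bm}
P(x)=\exp\Big(d_0+\sum_id_ix_i+\sum_{i<j}w_{ij}x_ix_j\Big),
\end{equation}
where $w_{ij}=w_{ji}$ vanishes outside a set of $\cE$ edges. Fixing some of the units leaves a weight of the same form. In this section $Q$ is a product distribution over the units, as in the training algorithm of~\cite{WGKS}.

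\subsection{Deep Boltzmann machines}

Let $a$ be the state of the even layers of a DBM and $b$ the state of the odd layers. Every edge joins an even layer to an odd one, so
\[
P(a)=e^{d_0+\sum_{i\ {\rm even}}d_ia_i}\prod_{j\ {\rm odd}}\Big(1+e^{d_j+\sum_{i\ {\rm even}}w_{ij}a_i}\Big),
\]
where a unit is called even or odd according to its layer. Given $a$, the odd units are independent. The same statements hold with the sides exchanged. Each query therefore costs $O(n+\cE)$ operations, which is $O(\cE)$ for a connected machine. Theorem~\ref{thm:two} then gives a sample in $O(\sqrt K\,\cE)$ expected operations, for any number of layers.

The hedged proposals of~\cite{WGKS}, which are mixtures of two product distributions, are covered too. Average the two marginals on each side, and let $Q'$ be the product of these averages. Then $Q\le4Q'$. Apply Theorem~\ref{thm:two} with $Q'$ and $4\Lambda$, and keep the result with probability $\min\{P,\Lambda Q\}/\min\{P,4\Lambda Q'\}$. At least half of the results are kept in expectation, and they have law $\tilde P$.

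\subsection{Full Boltzmann machines}

On a general graph we cannot sum out half of the units, but we can still exploit the fact that the interactions are pairwise. Fix $\omega\in[2,3]$ such that $N\times N$ matrices can be multiplied in $O(N^\omega)$ operations.

\begin{theorem}\label{thm:full}
Let $P$ be any Boltzmann machine on $n$ units, let $Q$ be a product distribution, and suppose that $\Delta(K)\le1/2$. There is a classical algorithm that, given $P$, $Q$ and $\Lambda$, returns a sample distributed exactly as $\tilde P$ using
\[
O\big(n^{10}K^{\omega/3}\log^3(2+K)\big)
\]
operations in expectation.
\end{theorem}

We may take $\omega=2.372$~\cite{ADV}, which gives the entry in Table~\ref{tab:cost}. The bound of $9/4$ on the matrix multiplication exponent announced in~\cite{OAI} would give every exponent of $K$ above $3/4$. We have not optimized the power of $n$. The theorem improves on IRS once $K$ exceeds a fixed polynomial in $n$.

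The proof is in the appendix. We first split $\tilde P$ into $O(n^2)$ pieces. In each piece the units form three blocks, and each block contributes a factor of $O(K^{1/3})$ to the density ratio. Drawing $O(K^{1/3})$ proposals per block and summing over all their combinations with a matrix product gives a crude estimate of the total weight. We then turn these crude estimates into an exact sample.

\subsection{Cost of training}

For each training vector in each epoch, IRS training draws one sample from the model and one from the model with its visible units clamped. Substituting our samplers improves Theorem 2 of~\cite{WGKS}, whose bound is $O(N_{\rm epoch}N_{\rm train}\kappa_A\cE)$.

\begin{corollary}\label{cor:train}
Suppose that each sampling step of IRS training uses a product distribution $Q$, uses the mean-field estimate $\log Z_Q=\sum_xQ(x)\log(P(x)/Q(x))$, and satisfies $\Delta(K)\le1/2$. For a connected DBM, a sequence of parameter updates with exactly the same joint distribution can be generated in
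\[
O\big(N_{\rm epoch}N_{\rm train}\sqrt{\kappa_A}\,\cE\big)
\]
expected operations. For a full Boltzmann machine, $N_{\rm epoch}N_{\rm train}\,n^{O(1)}\kappa_A^{0.791}$ suffice. These counts exclude fitting the distributions $Q$, which is unchanged.
\end{corollary}

\begin{proof}
Jensen's inequality gives $Z_Q\le Z$, so $K\le\kappa_A$ in every step. Clamping preserves both the form~\eqref{eq:bm} and the layered structure. Theorems~\ref{thm:two} and~\ref{thm:full} therefore apply to each step. Conditional on the earlier steps, they give the same law as IRS.
\end{proof}

\subsection{Limits on further improvement}

The following two bounds are proved in the appendix.

\begin{proposition}\label{prop:lower}
\leavevmode
\begin{enumerate}
\item[(a)] In the query model of Theorem~\ref{thm:two}, sampling within total variation distance $1/2$ of $\pi$ requires $\Omega(\sqrt K)$ expected queries in the worst case, even if $\Delta(K)=0$ and $Z$ is known.
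\item[(b)] Let the inputs of Theorem~\ref{thm:full} be the rational numbers $e^{d_i}$, $e^{w_{ij}}$, $Q(x_i=1)$ and $\Lambda$. Suppose that, whenever $\Delta(K)\le1/2$, some algorithm samples within distance $1/2$ of $\pi$ in expected time $K^\gamma$ times a polynomial in the input length, where $\gamma\ge0$. Then for each fixed $r$, an $r$-clique in an $m$-vertex graph can be detected in randomized time $O_r(m^{\gamma r+c_0})$, with $c_0$ independent of $r$.
\end{enumerate}
\end{proposition}

Part (a) shows that Theorem~\ref{thm:two} is optimal as stated. By part (b), an exponent $\gamma<\omega/3$ would beat the $m^{\omega r/3+O(1)}$ clique algorithm of~\cite{NP} for all large $r$. The saving in Theorem~\ref{thm:full} does not come from unit-cost arithmetic on very long numbers: for rational inputs, the entries of the matrices that we multiply have polynomial length over a common denominator.

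\section{Outlook}

For deep Boltzmann machines, the quadratic gap between the costs of IRS training and its quantum counterpart can be closed classically with no loss of accuracy. This does not exclude a quantum advantage, since a quantum computer might in turn accelerate TRS.

Our lower bound for TRS concerns general weight functions accessed by queries. An algorithm that inspects the weights of a DBM could conceivably go below $\sqrt K$. Finally, our results are theoretical. The algorithm for full machines is unlikely to be practical in its present form. TRS uses only the operations of block Gibbs sampling and free energy evaluation, so it should be easy to test on real training problems.

\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:two}}

Run independent trials indexed by $t=32,33,\ldots$ with $\theta_t=32/t$, and stop at the first success. Let $\tau$ be its index, and let $s_t$ be the success probability of trial $t$. By Lemma~\ref{lem:trial}, the output has law $\tilde P$ conditional on each value of $\tau$.

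Put $t_0=\lceil32\max\{1,\sqrt K\}\rceil$. For $t\ge t_0$ we have $\theta_t\le1/(K\theta_t)$. Equation~\eqref{eq:U} and the bound $|\mu|\ge1/(2K)$ then give
\[
s_t\ge\frac{1/(2K)}{8/(K\theta_t)}=\frac{\theta_t}{16}=\frac2t .
\]
It follows that
\[
\Pr(\tau>t)\le\exp\Big(-\sum_{i=t_0}^t\frac2i\Big)\le\Big(\frac{t_0}{t+1}\Big)^2\qquad(t\ge t_0).
\]
Hence $\tau$ is finite almost surely and $\E\tau\le2t_0$. Whether trial $t$ is run depends only on earlier trials, and $\Pr(\tau\ge t)s_t=\Pr(\tau=t)$. By Lemma~\ref{lem:trial}, the total expected cost is at most a constant times
\[
\sum_{t\ge32}\Pr(\tau\ge t)(1+ts_t)\le2\,\E\tau=O(\sqrt K).\tag*{$\square$}
\]

\subsection{Proof of Corollary~\ref{cor:free}}

We first estimate $Z$. For $u\sim q$, the variable $W(u)=P(u)/(2q(u))$ has mean $Z$, also conditional on either side. Call $u$ \emph{large} if $W(u)>2\sqrt MZ$. By Markov's inequality and independence, both halves of $x\sim Q$ are large with probability at most $1/(4M)$. Under $\pi$ this event has probability at most $\Delta(M)+1/4\le3/4$. The truncated variable $W'=W\mathbf 1\{u\text{ is not large}\}$ therefore satisfies
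\[
\E W'=\frac Z2\big(\pi(a\text{ is not large})+\pi(b\text{ is not large})\big)\ge\frac Z8,
\qquad
\frac{{\rm Var}\,W'}{(\E W')^2}\le\frac{2\sqrt MZ}{\E W'}\le16\sqrt M .
\]
Average $\lceil512\sqrt M\rceil$ independent copies of $W$. Chebyshev's inequality for $W'\le W$ shows that the average is below $Z/16$ with probability at most $1/8$. By Markov's inequality it exceeds $8Z$ with probability at most $1/8$. The median $\hat Z$ of $O(\log(1/\delta))$ such averages thus lies in $[Z/16,8Z]$ with probability at least $1-\delta/2$. Set $\Lambda=16M\hat Z$. On this event $M\le K\le128M$, and so $\Delta(K)\le\Delta(M)$.

Now run Algorithm~\ref{alg:trial} with $\theta=M^{-1/2}$ until it succeeds, for at most $J=\lceil2048\sqrt M\log(2/\delta)\rceil$ trials. Return an arbitrary configuration if all of them fail. On the event above, $U\le\theta$, so
\[
s\ge\frac1{16K\theta}\ge\frac{1}{2048\sqrt M}.
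\]
All trials then fail with probability at most $\delta/2$. By~\eqref{eq:accuracy}, a successful trial has error at most $\Delta(M)$. This proves the error bound. For every value of $\Lambda$, Lemma~\ref{lem:trial} bounds the expected cost of the trials by $O(J+1/\theta)$, since $\sum_t\Pr(\text{trial $t$ is run})\,s\le1$.

Finally, $(w-M)_+\le w^2/(4M)$ gives $\Delta(M)\le C/(4M)$. Take $M=C/(2\epsilon)\ge1$ and $\delta=\epsilon/2$. \qed

\subsection{Estimating weights by matrix multiplication}

A \emph{cut} of $\{1,\ldots,m\}$ is a pair $c=(i,j)$ with $1\le i\le j\le m+1$. Its \emph{blocks} are the possibly empty subsets
\[
I_1=\{t:t<i\},\qquad I_2=\{t:i<t<j\},\qquad I_3=\{t:t>j\}
\]
of $\{1,\ldots,m\}$. The remaining coordinates, of which there are at most two, are its \emph{pivots}. For $S\subseteq\{1,2,3\}$ put $I_S=\bigcup_{r\in S}I_r$. We also write $Q$ for the marginals of a product distribution $Q$.

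\begin{lemma}\label{lem:cut}
Let $R\ge1$, let $Q$ be a product distribution on $\{0,1\}^m$, and let $\nu\le R^3Q$ be a distribution with full support. One can assign a cut $c(y)$ to each $y\in\{0,1\}^m$ so that, for every cut $c$, every $S\subseteq\{1,2,3\}$ and every assignment $\xi$ to the coordinates $I_S$ of that cut,
\[
\nu\big(c(y)=c,\ y_{I_S}=\xi\big)\le R^{|S|}Q(\xi).
\]
\end{lemma}

\begin{proof}
Let $M_t=\nu(y_{\le t})/Q(y_{\le t})$, so that $M_0=1$ and $M_m\le R^3$. Let $i$ be the first $t$ with $M_t>R$ and $j$ the first $t$ with $M_t>R^2$. Either index is $m+1$ if no such $t$ exists. Set $c(y)=(i,j)$.

For a nonempty block, the product $\prod_{t\in I_r}\nu(y_t|y_{<t})/Q(y_t)$ equals $M_{i-1}$, $M_{j-1}/M_i$ or $M_m/M_j$ for $r=1,2,3$ respectively. Each of these is at most $R$. For an empty block the product is $1\le R$. Hence, if $c(y)=c$ and $y_{I_S}=\xi$, then
\[
\nu(y)\le R^{|S|}Q(\xi)\prod_{t\notin I_S}\nu(y_t|y_{<t}).
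\]
Sum the right side over all values of the coordinates $t\notin I_S$, in decreasing order of $t$. Each summation replaces the last remaining factor by $1$.
\end{proof}

We cannot compute $c(y)$, so the following estimator tries every cut.

\begin{lemma}\label{lem:est}
Let $P$ be a weight of the form~\eqref{eq:bm} on $m\le n$ units, let $Q$ be a product distribution, and let $R\ge1$. Given $P$, $Q$ and $R$, one can generate in $O(n^4R^\omega)$ operations a random variable $Y\ge0$ such that:
\begin{enumerate}
\item[(i)] $\E Y\le(n+1)^2\sum_yP(y)$;
\item[(ii)] if $\rho>0$ and some distribution $\nu$ with full support satisfies $\rho\nu\le P$ and $\nu\le R^3Q$, then $\Pr(Y<\rho/2)\le1/8$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $N=\lceil100R\rceil$. For each cut $c$ and each of its blocks $I_r$, draw $N$ assignments $\xi_r^1,\ldots,\xi_r^N$ from $Q$. All draws are independent. Define
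\[
f_c(\xi_1,\xi_2,\xi_3)=\frac{\sum_{y:\,y_{I_r}=\xi_r\ \forall r}P(y)}{Q(\xi_1)Q(\xi_2)Q(\xi_3)},\qquad
Y_c=\frac1{N^3}\sum_{\alpha\in\{1,\ldots,N\}^3}f_c(\xi_1^{\alpha_1},\xi_2^{\alpha_2},\xi_3^{\alpha_3}),
\]
and $Y=\sum_cY_c$. There are at most $(n+1)^2$ cuts, and $\E Y_c=\sum_yP(y)$. This proves (i).

Fix one of the at most four assignments to the pivots of $c$. Each term of the exponent in~\eqref{eq:bm} now involves at most two blocks. The contribution to $f_c$ thus factors as $A_{\alpha_1\alpha_2}B_{\alpha_2\alpha_3}C_{\alpha_3\alpha_1}$, where each matrix entry takes $O(n^2)$ operations. Its sum over $\alpha$ is ${\rm tr}(ABC)$. So $Y_c$ costs $O(n^2N^2+N^\omega)$, which gives the stated total.

For (ii), take $c(y)$ from Lemma~\ref{lem:cut} and set
\[
F_c(\xi_1,\xi_2,\xi_3)=\frac{\nu\big(c(y)=c,\ y_{I_r}=\xi_r\ \forall r\big)}{Q(\xi_1)Q(\xi_2)Q(\xi_3)}.
\]
Let $X_c$ be the average of $F_c$ over the same $N^3$ triples. Then $Y_c\ge\rho X_c$ and $\E X_c=\nu_c:=\nu(c(y)=c)$.

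Let $F_{c,S}$ be the conditional expectation of $F_c$ under $Q$ given the blocks in $S$. It has mean $\nu_c$, and Lemma~\ref{lem:cut} gives $F_{c,S}\le R^{|S|}$. Consider two index triples that agree exactly in the positions $S$. Their terms are independent if $S=\emptyset$. Otherwise their covariance is at most $\E F_{c,S}^2\le R^{|S|}\nu_c$. Such pairs form a fraction at most $N^{-|S|}$ of all pairs, so
\[
{\rm Var}\,X_c\le\big((1+R/N)^3-1\big)\nu_c\le\nu_c/32 .
\]
The $X_c$ are independent, so $\sum_cX_c$ has mean $1$ and variance at most $1/32$. Chebyshev's inequality proves (ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:full}}

We work on the tree of prefixes, as in the classical reductions from sampling to counting~\cite{JVV,SJ}. Our estimates are crude and occasionally too small, so we use them only to guide a random exploration of the tree. We then remove the resulting bias using explorations with one path forced open, in the spirit of the spine method~\cite{LPP}.

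\paragraph{Labels.}
The nodes of the tree are the binary strings of length at most $n$, and the root is the empty string $\varnothing$. Write $u\preceq v$ if $u$ is a prefix of $v$, allowing equality, and write $u\wedge v$ for the longest common prefix. Let $P(u)$, $Q(u)$ and $\mu(u)$ denote sums over the leaves below $u$. Fix an integer $k\ge1$ and set
\[
z=2^{-k},\qquad L=2k(n+1)^2,\qquad \beta=8(n+1).
\]
For a node $u$, apply Lemma~\ref{lem:est} to the weight $y\mapsto P(uy)/\Lambda$ and the product distribution $y\mapsto Q(uy)/Q(u)$, with $R=z^{-1/3}$. From $k$ independent copies $Y_1,\ldots,Y_k$, form the \emph{label}
\[
G(u)=\min\{Q(u),\ zQ(u)+2(Y_1+\cdots+Y_k)\}.
\]
Labels of different nodes are independent and are generated only when needed. Each costs $O(kn^42^{k\omega/3})$ operations, and
\begin{equation}\label{eq:label}
zQ(u)\le G(u)\le Q(u),\qquad \E G(u)\le zQ(u)+LP(u)/\Lambda .
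\end{equation}

We claim that $\Pr(G(u)<\mu(u))\le z^2$. This is immediate if $\mu(u)\le zQ(u)$. Otherwise Lemma~\ref{lem:est}(ii) applies with $\rho=\mu(u)$ and $\nu(y)=\mu(uy)/\mu(u)$. Since $\mu(u)\le Q(u)$, the probability is then at most $8^{-k}\le z^2$. As $\mu(u)/G(u)\le1/z$ always, we obtain
\begin{equation}\label{eq:inverse}
\E\big[\mu(u)/G(u)\big]\le2 .
\end{equation}

Put $\eta=\E[1/G(\varnothing)]\ge1$. The \emph{tilted} law of the root label has density $1/(\eta G(\varnothing))\le1/z$ relative to its original law. Under the tilted law, $G(\varnothing)<\mu(\varnothing)$ has probability at most $z$, so \eqref{eq:inverse} still holds. To sample the tilted law, draw root labels and accept each with probability $z/G(\varnothing)$. By Jensen's inequality this takes $1/(\eta z)\le\E G(\varnothing)/z$ expected labels.

Let $H(v)=\min_{u\preceq v}G(u)$. Since $1/H(v\wedge y)\le\sum_{u\preceq v\wedge y}1/G(u)$, every node $v$ satisfies
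\begin{equation}\label{eq:key}
\sum_{\text{leaves }y}\frac{\mu(y)}{H(v\wedge y)}\le\sum_{u\preceq v}\frac{\mu(u)}{G(u)} .
\end{equation}

\paragraph{Runs.}
An \emph{ordinary run} uses fresh labels. Given the labels, it makes the following choices independently. The edge from a node $u$ to its child $v$ is open with probability $H(v)/H(u)$. A leaf $y$ is marked with probability $\lambda_y/(1+\lambda_y)$, where
\[
\lambda_y=\frac{\mu(y)}{\beta H(y)} .
\]
A node is \emph{reached} if an open path joins it to the root, and a \emph{hit} is a reached leaf that is marked. Finding all hits requires labels only for the reached nodes and their children.

A \emph{run planted at the leaf $x$} differs in two ways: the root label has the tilted law, and all edges on the path to $x$ are open. Given the labels, a node $v$ is reached with probability $H(v)/G(\varnothing)$ in an ordinary run and $H(v)/H(v\wedge x)$ in a planted run.

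Let $g(x)$ be the probability that a run planted at $x$ has no hit. By~\eqref{eq:key} and~\eqref{eq:inverse}, the expected number of hits in such a run is at most
\[
\E\sum_y\frac{H(y)}{H(x\wedge y)}\lambda_y\le\frac1\beta\sum_{u\preceq x}\E\frac{\mu(u)}{G(u)}\le\frac{2(n+1)}\beta=\frac14,
\]
where these expectations use the tilted root label. Thus $g(x)\ge3/4$.

A leaf $x$ is $\lambda_x$ times as likely to be marked as to be unmarked. Given the labels, the probability that $x$ is the only hit of an ordinary run is therefore
\[
\frac{H(x)}{G(\varnothing)}\,\lambda_x\,\Pr(\text{no hit}\mid\text{labels, path to $x$ open}).
\]
Now $H(x)\lambda_x=\mu(x)/\beta$, and averaging against $1/G(\varnothing)$ produces the tilted law. Hence
\begin{equation}\label{eq:single}
\Pr(x\text{ is the only hit})=\frac{\eta\,\mu(x)\,g(x)}{\beta}.
\end{equation}

\paragraph{Trials.}
A \emph{trial} performs an ordinary run and fails unless there is exactly one hit $x$. It then returns $x$ with probability $1/(2g(x))$, using a Bernoulli factory as in~\cite{ENT}.

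Specifically, independent runs planted at $x$ give coins of bias $p=1-g(x)\le1/4$. Huber's algorithm~\cite{Hub} converts coins of unknown bias $p$ into a coin of bias $Cp$, for given $C>1$ and $\zeta\in(0,1)$ with $Cp\le1-\zeta$. It uses at most $9.5C/\zeta$ expected flips and $O(1)$ expected operations per flip. Take $C=2$ and $\zeta=1/2$. Draw $j\ge0$ with probability $2^{-j-1}$, and return $x$ if $j$ independent coins of bias $2p$ all show heads. This happens with probability
\[
\sum_{j\ge0}2^{-j-1}(2p)^j=\frac1{2g(x)},
\]
and takes at most $38$ planted runs in expectation. By~\eqref{eq:single},
\begin{equation}\label{eq:exact}
\Pr(\text{the trial returns }x)=\frac{\eta}{2\beta}\,\mu(x).
\end{equation}
A successful trial therefore has law $\tilde P$ for every $k$.

\paragraph{Cost of a trial.}
Summing~\eqref{eq:label} over the $n+1$ levels of the tree gives
\[
T:=\frac1z\sum_v\E G(v)\le(n+1)\Big(1+\frac{L}{Kz}\Big).
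\]
Since $H(v)/G(\varnothing)\le G(v)/z$, an ordinary run reaches at most $T$ nodes in expectation. A tilted root label also takes at most $T$ expected labels.

Let $T_x$ be the expected number of nodes reached by a run planted at $x$. We need only its average over the choice of $x$. Using~\eqref{eq:single}, $g\le1$ and~\eqref{eq:key}, with expectations over the original labels, we find
\begin{align*}
\sum_x\Pr(x\text{ is the only hit})\,T_x
&\le\frac1\beta\,\E\sum_v\frac{H(v)}{G(\varnothing)}\sum_x\frac{\mu(x)}{H(v\wedge x)}\\
&\le\frac1{\beta z}\sum_v\sum_{u\preceq v}\E\Big[G(v)\frac{\mu(u)}{G(u)}\Big].
\end{align*}
For $u\ne v$, the last expectation is at most $2\E G(v)$ by independence and~\eqref{eq:inverse}. For $u=v$ it equals $\mu(v)$, which is at most $2\E G(v)$ by Jensen's inequality and~\eqref{eq:inverse}. The whole expression is thus at most $T/4$. The decision to perform another planted run is made before that run begins, so Wald's identity applies. A trial therefore uses $O(T)$ labels in expectation, and these dominate its cost.

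\paragraph{Stages.}
In stage $k=1,2,\ldots$, run $32\beta L$ independent trials with parameter $k$. Stop at the first success. Once started, stage $k$ has expected cost $O(\Phi_k)$, where
\[
\Phi_k=n^{10}k^3\,(1+2^k/K)\,2^{k\omega/3}.
\]
Let $k_0=\max\{1,\lceil\log_2K\rceil\}$, so that $K\le2^{k_0}\le4K$. For $k\ge k_0$, Jensen's inequality and~\eqref{eq:label} give $\eta\ge1/(z+L/K)\ge K/(2L)$. By~\eqref{eq:exact}, each trial then succeeds with probability at least $1/(8\beta L)$. The stage fails with probability at most $e^{-4}<1/50$.

The algorithm thus halts almost surely, and its output has law $\tilde P$. Since $2^{2/3}\le\Phi_{k+1}/\Phi_k\le32$, its expected cost is at most a constant times
\[
\sum_{k<k_0}\Phi_k+\sum_{i\ge0}50^{-i}\Phi_{k_0+i}=O(\Phi_{k_0})=O\big(n^{10}K^{\omega/3}\log^3(2+K)\big).\tag*{$\square$}
\]

\subsection{Proof of Proposition~\ref{prop:lower}}

(a) We adapt the standard lower bound for edge sampling~\cite{ER,ENT}. Let $\cA$ and $\cB$ each have $m$ elements, let $Q$ be uniform, and let $P$ be the indicator of a uniformly random pair $(a^*,b^*)$. With $\Lambda=m^2$ we have $Z=1$, $K=m^2$ and $\Delta(K)=0$. A query names at most one element of each side. Unless it names $a^*$ or $b^*$, its answer is the same as for $P=0$. Counting the output as one more query, an algorithm outputs the pair within $t$ queries with probability at most $2(t+1)/m$.

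A correct algorithm outputs the pair with probability at least $1/2$. If it makes at most $c$ expected queries, then by Markov's inequality it does so within $4c$ queries with probability at least $1/4$. Hence $c\ge m/32-1/4$.

(b) Use one unit for each pair $(s,v)$, where $s\in\{1,\ldots,r\}$ and $v$ is a vertex, so that $n=rm$. Two distinct units \emph{conflict} if they have the same $s$ or if their vertices are equal or nonadjacent. Let $|x|$ count the active units and let $h(x)$ count the conflicting active pairs. Put
\[
t=2^{n+2},\qquad P(x)=t^{|x|-nh(x)},\qquad Q(x_i=1)=\frac1{m+1},\qquad\Lambda=(3mt)^r .
\]
This is a Boltzmann machine, and its input length is a fixed polynomial in $n$. Configurations with $|x|=r$ and $h(x)=0$ encode $r$-cliques. They have weight $t^r$ and satisfy
\[
Q(x)=m^{-r}(1+1/m)^{-rm}\ge(3m)^{-r},
\]
so they are not clipped. Every other configuration has weight at most $t^{r-1}$, and these weights sum to at most $t^r/4$.

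If an $r$-clique exists, then $K\le(3m)^r$, $\Delta(K)\le1/5$, and $\pi$ gives probability at least $4/5$ to cliques. The assumed sampler returns a clique with probability at least $3/10$. Stop it after ten times its expected time bound for $K=(3m)^r$. It still returns a clique with probability at least $1/5$. Checking the output and repeating a constant number of times gives the claimed algorithm. \qed

\begin{thebibliography}{99}\small

\bibitem{WKS} N. Wiebe, A. Kapoor and K. M. Svore. Quantum deep learning. arXiv:1412.3489, 2014.

\bibitem{WGKS} N. Wiebe, A. Kapoor, C. Granade and K. M. Svore. Quantum inspired training for Boltzmann machines. arXiv:1507.02642, 2015.

\bibitem{BP} A. Block and Y. Polyanskiy. The sample complexity of approximate rejection sampling with applications to smoothed online learning. COLT, 2023. arXiv:2302.04658.

\bibitem{BS} A. Block and A. Shetty. Partition function estimation under bounded $f$-divergence. arXiv:2602.23535, 2026.

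\bibitem{SPJ} S. Shin, J. Pang and K.-S. Jun. Uniform race: parameter-free approximate rejection sampling. arXiv:2609.34639, 2026.

\bibitem{KYR} A. Kurennoy, R. Yarullin and F. Reid. Metropolis--Hastings dominates importance resampling for policy composition. arXiv:2610.03480, 2026.

\bibitem{SH} R. Salakhutdinov and G. Hinton. Deep Boltzmann machines. AISTATS, 2009.

\bibitem{ER} T. Eden and W. Rosenbaum. On sampling edges almost uniformly. SOSA, 2018.

\bibitem{ELRR} T. Eden, R. Levi, D. Ron and R. Rubinfeld. Approximately counting and sampling Hamiltonian motifs in sublinear time. arXiv:2503.09810, 2025.

\bibitem{ENT} T. Eden, S. Narayanan and J. T\v{e}tek. Sampling an edge in sublinear time exactly and optimally. SOSA, 2023. arXiv:2211.04981.

\bibitem{DHKN} S. Dughmi, J. Hartline, R. Kleinberg and R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. STOC, 2017.

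\bibitem{NP} J. Ne\v{s}et\v{r}il and S. Poljak. On the complexity of the subgraph problem. \emph{Comment. Math. Univ. Carolin.} 26, 1985.

\bibitem{Wil} R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. \emph{Theoret. Comput. Sci.} 348, 2005.

\bibitem{Tet} J. T\v{e}tek. Approximate triangle counting via sampling and fast matrix multiplication. arXiv:2104.08501, 2021.

\bibitem{CEV} K. Censor-Hillel, T. Even and V. Vassilevska Williams. Output-sensitive approximate counting via a measure-bounded hyperedge oracle, or: How asymmetry helps estimate $k$-clique counts faster. arXiv:2503.21655, 2025.

\bibitem{KCJ} J. Kuntz, F. R. Crucinio and A. M. Johansen. Product-form estimators: exploiting independence to scale up Monte Carlo. arXiv:2102.11575, 2021.

\bibitem{DDR} G. Deligiannidis, A. Doucet and S. Rubenthaler. Ensemble rejection sampling. arXiv:2001.09188, 2020.

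\bibitem{NT} N. Nisan and A. Ta-Shma. Extracting randomness: a survey and new constructions. \emph{J. Comput. System Sci.} 58, 1999.

\bibitem{ADV} J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu and R. Zhou. More asymmetry yields faster matrix multiplication. SODA, 2025.

\bibitem{OAI} OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.

\bibitem{JVV} M. Jerrum, L. Valiant and V. Vazirani. Random generation of combinatorial structures from a uniform distribution. \emph{Theoret. Comput. Sci.} 43, 1986.

\bibitem{SJ} A. Sinclair and M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. \emph{Inform. and Comput.} 82, 1989.

\bibitem{LPP} R. Lyons, R. Pemantle and Y. Peres. Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. \emph{Ann. Probab.} 23, 1995.

\bibitem{Hub} M. Huber. Nearly optimal Bernoulli factories for linear functions. \emph{Combin. Probab. Comput.} 25, 2016.

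\end{thebibliography}

\end{document}
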